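\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\dsb}{\textsc{Destructive Shift Bribery}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\dist}{dist}

\title{The Maximum Expected Cost of Destructive Shift Bribery\\ under Neutral Monotone Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how expensive a voting rule can make \dsb{}. The \emph{resistance} of a rule is the expected number of positions by which the winner of a uniformly random election, with $m$ candidates and $n$ voters, must be shifted back in order to stop winning. As $n\to\infty$, the most resistant scoring rule is the Borda rule, with resistance $\Theta(m\sqrt{n/\log m})$. We prove that the largest resistance of a neutral monotone rule is $\Theta(m\sqrt{n\log m})$ whenever $n\ge K\ln m$, for an absolute constant $K$. The upper bound comes with a randomized polynomial-time attack that uses the rule as a black box. For large $m$, the lower bound is attained by a resolute, Pareto-efficient and Condorcet-consistent (but not anonymous) rule that searches for a linear dependence, over a finite field, among the losers. Neutrality cannot be dropped: for eight candidates and an odd number of voters, there is a monotone rule that elects every candidate equally often and whose winner can never be unseated by backward shifts.
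\end{abstract}

\section{Introduction}

We consider \dsb{} from the point of view of someone who chooses the voting rule and wants the bribery to be costly. We determine, up to a constant factor, the largest expected cost that a neutral monotone rule can impose in a uniformly random election with at least logarithmically many voters. For large electorates, this cost exceeds that of the best scoring rule by a factor of order $\log m$, where $m$ is the number of candidates.

Kaczmarczyk and Faliszewski~\cite{KF} proposed \dsb{} as a model of negative campaigning. The briber pays for each position by which a despised candidate is moved down a voter's ranking, and succeeds if this candidate is no longer the unique winner. They showed that an optimal campaign can be computed efficiently for many common rules, though not for Copeland. Under such rules the winner's only protection is the price of the campaign, and it is natural to ask how high this price can be.

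If the briber could rewrite whole votes, concentration of measure would give a bound at once. When no candidate wins more than half of the time, changing $O(\sqrt n)$ of the $n$ votes typically changes the outcome, whatever the rule and the number of candidates. This argument does not apply to a negative campaign, because such a campaign moves \emph{only the winner}. The relative order of the other candidates is frozen, and a rule might defend itself by reading the identity of the winner off that frozen part of the election. We show that this defense can be perfect if the rule may treat the candidates unequally. Neutrality limits it, but a neutral rule can still use it to outperform Borda.

\subsection{Related Work}

Shift bribery is due to Elkind et al.~\cite{EFS}, and its approximability was studied by Faliszewski et al.~\cite{FMS}. For the destructive variant, the results of Kaczmarczyk and Faliszewski~\cite{KF} were extended to iterative rules by Maushagen et al.~\cite{MNRS} and to counting problems by Boehmer et al.~\cite{BBFN}. Shiryaev et al.~\cite{SYE} used destructive swap bribery to measure the robustness of winners, and Kaczmarczyk and Faliszewski suggested analyzing particular rules in the same way with backward shifts. All these works fix the rule. We are not aware of earlier work that maximizes the cost of \dsb{} over rules, or that bounds it for all neutral monotone rules.

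In random elections with a fixed number of candidates, coalitions become influential at size $\Theta(\sqrt n)$ under many common rules; see Mossel et al.~\cite{MPR} and Xia~\cite{Xia}. Pritchard and Wilson~\cite{PW} compared scoring rules by the size of the smallest manipulating coalition, and our treatment of scoring rules follows their Gaussian approach. For random noise in the votes, Heilman~\cite{Hei} conjectured that Borda is the most stable rule in a class of rules satisfying the Condorcet loser criterion. The attacks and the noise in these works may move any candidate.

Two ideas in our constructions come from elsewhere. Rules under which an agent's own input has no effect on whether he or she is selected are the subject of impartial selection, introduced by Holzman and Moulin~\cite{HM} and Alon et al.~\cite{AFPT}. Our eight-candidate example is a rule of this kind. Our use of linear dependence over a finite field was suggested by the hypergraph construction of Ellis et al.~\cite{EIL}, which is built from bases where ours is built from circuits.

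\subsection{Our Contribution}

We call the expected cost of \dsb{}, under unit prices and uniformly random votes, the \emph{resistance} of a rule. Our results are the following.
\begin{enumerate}
\item Every neutral monotone rule has resistance at most $m\sqrt{2n\ln(9m)}$. With high probability, a campaign of this order can be found in polynomial time from black-box access to the rule. Without neutrality the resistance can be infinite.
\item For all $n\ge K\ln m$, this bound is tight up to a constant factor. This is our main result. For large $m$ the extremal rule is resolute, Pareto-efficient and Condorcet-consistent. It is not anonymous, and our constants are far too large for practical use.
\item For comparison, we compute the resistance of every scoring rule as $n\to\infty$. Borda is the unique best one, and it falls short of the optimum by a factor of $\Theta(\log m)$.
\end{enumerate}

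Section~\ref{sec:prelim} contains the definitions and the probabilistic tools. Section~\ref{sec:results} treats scoring rules, the upper bound and the lower bound, in this order. Section~\ref{sec:concl} summarizes the results and lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Elections and Election Rules}

An election $E=(C,V)$ consists of a set $C$ of $m\ge2$ candidates and a list $V$ of $n$ strict rankings of $C$. For given $m$ and $n$, a rule $\R$ maps each election to a nonempty subset of $C$. We say that $d$ \emph{wins} if $\R(E)=\{d\}$. A rule is
\begin{itemize}
\item \emph{resolute} if some candidate wins in every election;
\item \emph{neutral} if permuting the candidates permutes the outcome accordingly;
\item \emph{anonymous} if permuting the voters has no effect;
\item \emph{monotone} if a winner who is shifted forward in some votes still wins;
\item \emph{Pareto-efficient} if it never selects a candidate whom all voters rank below the same rival;
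\item \emph{Condorcet-consistent} if a candidate who is preferred to each rival by a strict majority (a Condorcet winner) always wins.
\end{itemize}
A scoring rule is given by a nonconstant vector $\alpha_1\ge\dots\ge\alpha_m$. Position $i$ in a vote is worth $\alpha_i$ points, and the candidates with the most points are selected. The Borda rule has $\alpha_i=m-i$.

\subsection{Destructive Shift Bribery and Resistance}

A \emph{unit shift} of $d$ swaps $d$ with an adjacent candidate in one vote. Suppose that $d$ wins $E$. We write $\cost_\R(E)$ for the least number of backward unit shifts of $d$ after which $d$ does not win. We write $\aff_\R(E)$ for the least number of votes in which $d$ must be shifted back to the same effect. These are the optimal costs under unit prices and under uniform all-or-nothing prices. Both are $\infty$ if $d$ cannot be unseated, and both are $0$ if nobody wins $E$. Clearly
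\[
\aff_\R(E)\le\cost_\R(E)\le(m-1)\aff_\R(E).
\]

\begin{definition}
The \emph{resistance} of $\R$ is $\res(\R)=\Ex[\cost_\R(E)]$, where the votes in $E$ are independent and uniformly distributed.
\end{definition}

\begin{example}
For $m=2$ the Borda rule is the majority rule, and the cost is half of the winner's lead, rounded up. Its resistance is asymptotic to $\sqrt{n/(2\pi)}$.
\end{example}

\subsection{Probabilistic Tools}

We generate a uniformly random election from independent \emph{utilities} $u_{v,c}$, each uniform on $[-1,1]$. Voter $v$ ranks the candidates by decreasing utility. Equal utilities have probability zero and we ignore them. We write $u_c=(u_{v,c})_{v\in V}$.

Besides the inequalities of Chebyshev, Chernoff and Hoeffding, we use the following facts.
\begin{description}
\item[(F1)] Let $x$ have $n$ independent coordinates, let $S$ be an event, and let $\dist$ be the Hamming distance. Then $\Pr[x\in S]\cdot\Pr[\dist(x,S)\ge t]\le e^{-t^2/n}$ for all $t>0$. This follows by applying McDiarmid's inequality~\cite{McD} to both tails of $\dist(x,S)$.
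\item[(F2)] (Etesami et al.~\cite[Theorem~1.1]{EMM}.) In the setting of (F1), suppose that $\Pr[x\in S]\ge\lambda$. There is a randomized algorithm that takes the random point $x$, a sampler for its distribution and a membership oracle for $S$, and runs in time polynomial in $n/(\lambda\delta)$. With probability at least $1-\delta$ it outputs a point of $S$ at distance $O(\sqrt{n\ln(1/(\lambda\delta))})$ from $x$.
\item[(F3)] If $U_1,\dots,U_k$ are independent and uniform on $[-1,1]$, then $(U_1+\dots+U_k)/\sqrt k$ has density at most $1$. This follows from Ball's theorem~\cite{Ball} that hyperplane sections of the unit cube have volume at most $\sqrt2$.
\item[(F4)] (Kolmogorov; see~\cite[Theorem~5.2.2]{Sto}.) There are constants $t_0,\kappa>0$ with the following property. If $Z$ is a sum of independent centered variables with values in $[-2,2]$ and has variance $\sigma^2$, then $\Pr[Z>t\sigma]\ge e^{-3t^2/4}$ whenever $t_0\le t\le\kappa\sigma$.
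\end{description}

\section{Results}\label{sec:results}

We first show that a bound on resistance requires more symmetry than equal chances of winning.

\begin{observation}\label{obs:immune}
For $m=8$ and odd $n$, there is a resolute, anonymous and monotone rule $\R$ under which each candidate wins with probability $1/8$ and $\cost_\R(E)=\infty$ for every $E$.
\end{observation}
\begin{proof}
Split the candidates into pairs $\{c_i,c_i'\}$, $1\le i\le4$, and let the bit $x_i$ indicate whether a majority prefers $c_i$ to $c_i'$. Elect the candidate whose pattern matches $x_1x_2x_3x_4$:
\[
\begin{array}{cccccccc}
c_1&c_1'&c_2&c_2'&c_3&c_3'&c_4&c_4'\\
{*}010&{*}011&1{*}00&1{*}01&01{*}0&01{*}1&000{*}&111{*}
\end{array}
\]
The patterns partition $\{0,1\}^4$, and the four bits are independent and unbiased. Shifting $c_i$ or $c_i'$ in either direction can change only $x_i$, which their patterns ignore.
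\end{proof}

\subsection{The Borda Rule and Other Scoring Rules}

Let $G_m$ be the expected difference between the two largest of $m$ independent standard normal variables. It is classical that $G_m\sim1/\sqrt{2\ln m}$; see~\cite[Section~28.6]{Cra}.

\begin{theorem}\label{thm:scoring}
Fix $m$ and a scoring rule with vector $\alpha$. Let $\Delta=\max_i(\alpha_i-\alpha_{i+1})$ and $\sigma^2=\frac1{m(m-1)}\sum_{i<j}(\alpha_i-\alpha_j)^2$. As $n\to\infty$, the resistance divided by $\sqrt n$ tends to $\sigma G_m/(2\Delta)$. This limit is maximized only by the Borda rule, for which it equals $\sqrt{m(m+1)/48}\,G_m=\Theta(m/\sqrt{\log m})$.
\end{theorem}
\begin{proof}
Let $D$ be the difference between the two highest scores. A unit shift reduces the winner's lead over any rival by at most $2\Delta$, so the cost is at least $\lceil D/(2\Delta)\rceil$. Choose $i$ with $\alpha_i-\alpha_{i+1}=\Delta$. Except with probability $e^{-\Omega(n)}$, every ordered pair of candidates occupies positions $i,i+1$ in at least $n/(2m^2)$ votes, and $\lceil D/(2\Delta)\rceil\le n/(2m^2)$. In that case, swapping the winner with the runner-up at these positions shows that the cost is exactly $\lceil D/(2\Delta)\rceil$. In every case the cost is at most $mn$.

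The scores given by one vote have covariance matrix $\sigma^2(I-J/m)$, where $J$ is the all-ones matrix. This is also the covariance of $m$ independent $N(0,\sigma^2)$ variables minus their average. Since $D/\sqrt n$ has bounded second moments, the central limit theorem gives $\Ex[D]/\sqrt n\to\sigma G_m$.

Finally, $\alpha_i-\alpha_j\le(j-i)\Delta$ for $i<j$. Hence $\sigma^2\le\Delta^2m(m+1)/12$, with equality exactly when the scores are equally spaced.
\end{proof}

\subsection{All Neutral Monotone Rules}

Neutrality prevents a rule from ignoring the winner's positions, because the winner could have been placed where a rival is. The next proof makes this quantitative.

\begin{theorem}\label{thm:upper}
For every neutral monotone rule $\R$ and every $t>0$,
\[
\Pr[\aff_\R(E)\ge t]\le3m\,e^{-t^2/(2n)}.
\]
Consequently, $\Ex[\aff_\R(E)]\le\sqrt{2n\ln(9m)}$ and $\res(\R)\le m\sqrt{2n\ln(9m)}$.
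\end{theorem}
\begin{proof}
Fix a candidate $d$. Let $\lambda_d$ be the conditional probability that $d$ does not win, given the utilities of all other candidates. We claim that for every $\delta>0$,
\begin{equation}\label{eq:fiber}
\Pr[\lambda_d\le\delta]\le2\delta.
\end{equation}
Choose $c\ne d$ and fix the utilities of all candidates except $c$ and $d$. Let $F$ be the set of values of $u_c$ for which $\lambda_d\le\delta$, and let $\mu$ be its probability. By neutrality, $d$ cannot win both for $(u_c,u_d)=(x,y)$ and for $(u_c,u_d)=(y,x)$. So the event that $u_c,u_d\in F$ and $d$ does not win has probability at least $\mu^2/2$. By the definition of $F$, it has probability at most $\mu\delta$. Thus $\mu\le2\delta$, which proves~\eqref{eq:fiber}.

Given the utilities of the other candidates, let $S_d$ be the set of values of $u_d$ for which $d$ does not win. By (F1) and~\eqref{eq:fiber} with $\delta=e^{-t^2/(2n)}$,
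\[
\Pr[\dist(u_d,S_d)\ge t]\le2\delta+e^{-t^2/n}/\delta=3e^{-t^2/(2n)}.
\]
If repositioning $d$ in some set of votes prevents $d$ from winning, then by monotonicity so does shifting $d$ to the last position in these votes. Hence $\aff_\R(E)\le\dist(u_d,S_d)$ whenever $d$ wins, and a union bound over $d$ gives the tail bound. Integrating it, we get
\[
\Ex[\aff_\R(E)^2]\le\int_0^\infty\min\{1,3me^{-z/(2n)}\}\,dz=2n(\ln(3m)+1)\le2n\ln(9m).\qedhere
\]
\end{proof}

Such a campaign can also be found efficiently, even for rules such as Copeland, for which finding an optimal one is NP-hard~\cite{KF}.

\begin{corollary}
There is a randomized algorithm that takes a uniformly random election, a number $\varepsilon\in(0,1)$ and an oracle for a neutral monotone rule, and runs in time polynomial in $n$, $m$ and $1/\varepsilon$. With probability at least $1-\varepsilon$, it unseats the winner (if there is one) by backward shifts in $O(\sqrt{n\log(m/\varepsilon)})$ votes.
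\end{corollary}
\begin{proof}
Fix $d$ and condition on the election restricted to $C\setminus\{d\}$. The positions of $d$ are then independent and uniform. Let $\lambda_d'$ be the conditional probability that $d$ does not win; it is the conditional expectation of $\lambda_d$. If $\lambda_d'\le\lambda$, then $\lambda_d\le2\lambda$ with conditional probability at least $1/2$. So~\eqref{eq:fiber} gives $\Pr[\lambda_d'\le\lambda]\le8\lambda$.

Apply (F2) to the positions of $d$, with $\lambda=\varepsilon/(16m)$ and $\delta=\varepsilon/(2m)$, and shift $d$ to the last position in each vote that it changes. For each fixed $d$ this fails with probability at most $\varepsilon/m$. Thus it fails for the winner with probability at most $\varepsilon$.
\end{proof}

\subsection{The Circuit Rule}

We now show that the factor $\sqrt{\log m}$ in Theorem~\ref{thm:upper} is necessary.

\begin{theorem}\label{thm:lower}
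There are absolute constants $c_0,K,m_0>0$ such that for all $m\ge m_0$ and $n\ge K\ln m$, some resolute, neutral, monotone and Pareto-efficient rule $\R$ satisfies
\[
\Pr\bigl[\cost_\R(E)\ge c_0\,m\sqrt{n\ln m}\bigr]\ge1/2400.
\]
\end{theorem}

The idea is as follows. We split the voters into $\Theta(\log m)$ districts. Each candidate receives a \emph{name}, which is a set of districts where he or she does badly, and each name is associated with a vector over a finite field. Candidate $d$ wins if the vectors of the \emph{other} candidates form a circuit (a minimal dependent set) whose span contains the vector of no name that $d$ could have. Deleting one vector from a circuit does not change its span, and this ensures that at most one candidate wins in this way. The span contains only a small fraction of the names, so the briber has to push $d$ down in $\Omega(\log m)$ districts.

Two further devices are needed. First, names must not depend on which candidate is being tested, so we compute them by comparison with a set of weak candidates, the \emph{anchors}. Second, we need a default winner for elections without a suitable circuit, and shifting the default winner forward must not make a rival win. This is the purpose of the two \emph{leaders} below.

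Throughout the proof, $m$ is sufficiently large, and $o(1)$ refers to $m\to\infty$, uniformly in $n$.

\paragraph{Parameters.}
Let $L=\ln m$, $b=10^{30}$ and $K=3b$, and put
\[
s=\lceil bL\rceil,\qquad \ell=\lceil L/10\rceil,\qquad j=\lceil L/1000\rceil,\qquad \eta=3L/m.
\]
Define $p\in(0,1)$ by $\Pr[\Bin(s,p)\le\ell]=1/m$. If $sp>3L$, then Chernoff's bound makes this probability at most $e^{\ell-sp/2}<1/m$. So $sp\le3L$, and then $e^{-2sp}\le(1-p)^s\le1/m$. Therefore
\begin{equation}\label{eq:p}
L/2\le sp\le3L\qquad\text{and}\qquad 1/(3b)\le p\le3/b.
\end{equation}
Let $s'=\lceil3L/(4\ln(1/p))\rceil$. Then $2j\le s'\le s$ and $mp^{s'}=\Theta(m^{1/4})$.

Fix $s$ \emph{naming districts} and $s'$ \emph{anchor districts}. These are pairwise disjoint sets of $k=\lfloor n/(s+s')\rfloor$ voters each, where $k\ge\max\{1,n/(6bL)\}$. Choose $\theta$ so that the random variable in (F3) is at most $\theta$ with probability $p$.

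A \emph{name} is a set of $\ell$ naming districts. Fix a prime $q$ with $m\le q\le2m$ and a map $\phi$ from names to $\F_q^m$, to be chosen later. We write $\phi_r(T)\in\F_q^r$ for the first $r$ coordinates of $\phi(T)$.

\paragraph{Scores.}
Let $N_i(c,f)$ be the number of voters in district $i$ who prefer $c$ to $f$. Let $M_i(c,f)$ be the margin $(N_i(c,f)-N_i(f,c))/\sqrt k$, truncated to the interval $[-L,L]$. Note that $M_i(c,f)=-M_i(f,c)$. For $F\subseteq C$, define
\[
y_i(c,F)=\frac1m\sum_{f\in F\setminus\{c\}}M_i(c,f)\qquad\text{and}\qquad y_i(c)=y_i(c,C).
\]
We say that $c$ is \emph{low} in district $i$ if $y_i(c)\le\theta$, and we write $\low(c)$ for the set of naming districts in which $c$ is low. Let $h(c)$ be the $(\ell+1)$-st smallest value of $y_i(c)$ over the naming districts. Thus $h(c)>\theta$ if and only if $|\low(c)|\le\ell$.

The \emph{default winner} is the candidate who maximizes $h$, with ties broken by the first voter's ranking. Shifting $c$ forward does not decrease any $y_i(c)$ and does not increase any $y_i(f)$ with $f\ne c$. Hence a default winner who is shifted forward remains the default winner.

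\paragraph{The rule.}
Fix a candidate $d$. Consider a partition of $C\setminus\{d\}$ into two \emph{leaders} $x,x'$, a set $A$ of \emph{anchors} and a set $O$ of \emph{ordinary} candidates, and put $Y=A\cup O$. With respect to this partition, a candidate $c\ne d$ is \emph{surely low} in district $i$ if $y_i(c,Y)\le\theta-\eta$, and \emph{surely high} there if $y_i(c,Y)>\theta+\eta$. We have $|y_i(c)-y_i(c,Y)|\le\eta$. So a surely low candidate is low, and a surely high one is not.

\begin{definition}
A \emph{certificate} for $d$ consists of such a partition and of a name $T_c$ for each of the $r=m-1-|A|$ candidates $c\in O\cup\{x,x'\}$, subject to the following conditions.
\begin{description}
\item[(C1)] Each anchor is surely low in all anchor districts. Each ordinary candidate is surely high in some anchor district. Each member of $Y$ is surely low in at least $\ell+1$ naming districts.
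\item[(C2)] For $c\in O$, the name $T_c$ consists of the $\ell$ naming districts with the smallest values of $y_i(c,A)$, with ties broken by a fixed order of the districts. Each $c\in O\cup\{x,x'\}$ is surely low in all districts of $T_c$.
\item[(C3)] We have $\min\{h(x),h(x')\}+\sum_iy_i(d,\{x,x'\})>\theta+s\eta$, where the sum is over the naming districts.
\item[(C4)] Each of the $r$ vectors $\phi_r(T_c)$ is a linear combination of the other $r-1$. We denote their span by $H$.
\item[(C5)] There is an anchor district in which $d$ is not low, and $\phi_r(T)\notin H$ for every name $T\subseteq\low(d)$.
\end{description}
\end{definition}

We will repeatedly use two consequences of the definition. First, (C1), (C2) and (C4) do not depend on the positions of $d$. Second, the sum in (C3) has absolute value at most $s\eta$, so every certificate satisfies
\begin{equation}\label{eq:roles}
h(x)>\theta,\qquad h(x')>\theta,\qquad h(c)\le\theta\ \text{ for all }c\in Y.
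\end{equation}

\begin{lemma}\label{lem:unique}
In every election, at most one candidate has a certificate.
\end{lemma}
\begin{proof}
Suppose that distinct candidates $d$ and $d'$ have certificates, and let $c\notin\{d,d'\}$. By~\eqref{eq:roles}, in either certificate $c$ is a leader if and only if $h(c)>\theta$. If $c$ is not a leader, then by (C1) it is an anchor if and only if it is low in all anchor districts. So $c$ has the same role in both certificates. By (C5) and (C1), neither $d$ nor $d'$ is an anchor in the other's certificate. Hence the two certificates have the same $A$ and the same $r$.

If $c$ is ordinary, then its name is determined by $A$. If $c$ is a leader, then $T_c\subseteq\low(c)$ and $|\low(c)|\le\ell$, so $T_c=\low(c)$. Thus the certificates agree on the names of all candidates outside $\{d,d'\}$.

In the certificate for $d'$, candidate $d$ has a name $T\subseteq\low(d)$. By (C4), $\phi_r(T)$ is spanned by the vectors of the named candidates outside $\{d,d'\}$. All these vectors lie in the space $H$ of the certificate for $d$. This contradicts (C5).
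\end{proof}

The \emph{circuit rule} $\R_\phi$ elects the candidate who has a certificate, if there is one, and the default winner otherwise.

\begin{lemma}\label{lem:axioms}
For every $\phi$, the rule $\R_\phi$ is resolute, neutral, Pareto-efficient and monotone.
\end{lemma}
\begin{proof}
The rule is resolute by Lemma~\ref{lem:unique}. It is neutral because its definition treats all candidates alike.

Suppose that all voters prefer $c$ to $d$. Then $y_i(c)>y_i(d)$ in every district, so $d$ is not the default winner, and $d$ is low wherever $c$ is. In a certificate for $d$, candidate $c$ would either be an anchor or have a name $T_c\subseteq\low(c)$ with $\phi_r(T_c)\in H$. Both contradict (C5). So the rule is Pareto-efficient.

For monotonicity, let $w$ win $E$ and let $E'$ arise by one forward unit shift of $w$.

\smallskip\noindent\textbf{Case 1:} $w$ has a certificate in $E$. We check that it is also a certificate in $E'$. Conditions (C1), (C2) and (C4) are unaffected, and (C5) persists because no $y_i(w)$ decreases. The terms of (C3) can change only if $w$ passes a leader, say $x$, in a naming district $i$. Then $y_i(x)$ decreases by some amount $\tau\ge0$, and $y_i(w,\{x,x'\})$ increases by the same amount. As $h(x)$ decreases by at most $\tau$, condition (C3) persists.

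\smallskip\noindent\textbf{Case 2:} nobody has a certificate in $E$. Then $w$ is the default winner in both $E$ and $E'$, and it suffices to show that no $d\ne w$ has a certificate in $E'$. Suppose that some $d\ne w$ has one. By~\eqref{eq:roles}, $w$ is one of its leaders, say $w=x$.

Now pass from $E'$ back to $E$ by shifting $x$ back. Since $x\notin Y$, the values $y_i(c,Y)$ and $y_i(c,A)$ with $c\ne x$ do not change, and $y_i(x,Y)$ does not increase. So (C1), (C2) and (C4) persist. No $y_i(d)$ decreases, so (C5) persists. In both elections the minimum in (C3) equals $h(x')$, because $x$ is the default winner. Neither $h(x')$ nor the sum in (C3) decreases, so (C3) persists. Thus $d$ has a certificate in $E$, a contradiction.
\end{proof}

\paragraph{The cost of bribery.}
Call district $i$ \emph{safe} for $d$ if $y_i(d)>\theta+1/(2b)$. A certificate for $d$ is \emph{strong} if
\begin{description}
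\item[(S1)] $h(x)$ and $h(x')$ both exceed $\theta+2s\eta$, and
\item[(S2)] at least $j$ anchor districts are safe for $d$, and every name $T$ with $\phi_r(T)\in H$ contains at least $j$ districts that are safe for $d$.
\end{description}
Note that (S1) implies (C3) and that (S2) implies (C5).

\begin{lemma}\label{lem:cost}
If some candidate has a strong certificate in $E$, then $\cost_{\R_\phi}(E)\ge jm\sqrt k/(4b)$.
\end{lemma}
\begin{proof}
Let $d$ be this candidate, and apply fewer than $jm\sqrt k/(4b)$ backward unit shifts to $d$. Conditions (C1), (C2) and (C4) are unaffected. Condition (S1) persists because $h(x)$ and $h(x')$ do not decrease, so (C3) holds. Each unit shift lowers at most one value $y_i(d)$, and by at most $2/(m\sqrt k)$. The total decrease is therefore less than $j/(2b)$, and $d$ becomes low in fewer than $j$ of the districts that were safe. By (S2), condition (C5) still holds, so $d$ still wins.
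\end{proof}

It remains to show that strong certificates are common.

\begin{lemma}\label{lem:prob}
Let the election be uniformly random, and let the values of $\phi$ be uniform and independent of each other and of the election. Then each fixed candidate $d$ has a strong certificate with probability at least $1/(2400m)$.
\end{lemma}
\begin{proof}
Let $\varepsilon=m^{-1/3}$ and $\delta=m^{-1/10}$, so that $s\eta=o(\varepsilon)$ and $\varepsilon=o(\delta)$. For each district $i$, put $g_i(c)=k^{-1/2}\sum_vu_{v,c}$, where the sum is over the voters of the district. These variables are independent and identically distributed. They have density at most $1$ by (F3), and $\Pr[g_i(c)\le\theta]=p$.

Given $u_c$, the signs of $u_{v,c}-u_{v,f}$ are independent over all $v$ and $f\ne c$, with means $u_{v,c}$. Hence, for a fixed nonempty set $F\not\ni c$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
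\Pr\Bigl[\Bigl|\frac1{|F|}\sum_{f\in F}\frac{N_i(c,f)-N_i(f,c)}{\sqrt k}-g_i(c)\Bigr|>t\Bigr]\le2e^{-t^2|F|/2}.
\end{equation}

We use the following terms.
\begin{itemize}
\item District $i$ is \emph{weak} for $c$ if $g_i(c)\le\theta+1/b$. By~\eqref{eq:p}, this has probability at most $4/b$.
\item Candidate $c$ is \emph{plain} if $g_i(c)\le\theta-3\delta$ in at least $\ell+1$ naming districts.
\item Candidate $c$ is \emph{sharp} if $g_i(c)\le\theta-3\delta$ in exactly $\ell$ naming districts and $g_i(c)>\theta+3\delta$ in all the other naming districts.
\item We write $a(c)$ for the maximum of $g_i(c)$ over the anchor districts, and we put $A=\{c:a(c)\le\theta\}$.
\end{itemize}

\noindent\textbf{Step 1: two sharp candidates.}
Let $p_\pm=\Pr[g_i(c)\le\theta\pm3\delta]$, so that $|p_\pm-p|\le3\delta$. Since $s\delta=o(1)$ and $p$ is bounded away from $0$ and $1$,
\begin{align*}
\Pr[c\text{ is sharp}]&=\tbinom s\ell p_-^\ell(1-p_+)^{s-\ell}=(1-o(1))\Pr[\Bin(s,p)=\ell],\\
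\Pr[c\text{ is not plain}]&=\Pr[\Bin(s,p_-)\le\ell]=(1+o(1))/m.
\end{align*}
For $1\le i\le\ell$, the ratio $\Pr[\Bin(s,p)=i-1]/\Pr[\Bin(s,p)=i]$ is at most $\ell/((s-\ell)p)\le1/2$, by~\eqref{eq:p}. So $\Pr[\Bin(s,p)=\ell]\ge1/(2m)$, and a candidate is sharp with probability between $1/(3m)$ and $1/m$. Consider the event
\begin{description}
\item[(G0)] Two candidates in $C\setminus\{d\}$ are sharp, and the remaining $m-3$ are plain.
\end{description}
Its probability is at least $\binom{m-1}2(3m)^{-2}(1-2/m)^{m-3}$, which tends to $e^{-2}/18>1/150$.

\smallskip\noindent\textbf{Step 2: typical events.}
Each of the following holds with probability $1-o(1)$.
\begin{description}
\item[(G1)] No margin is truncated, and $|y_i(c)-g_i(c)|\le\varepsilon$ for all $i$ and $c$.
\item[(G2)] We have $|A|\ge m^{0.24}$, no sharp candidate is in $A$, and $|a(c)-\theta|>2\varepsilon$ for all $c$.
\item[(G3)] We have $\bigl|\frac m{|A|}y_i(c,A)-g_i(c)\bigr|\le\delta$ for all $c\notin A$ and all naming districts $i$.
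\item[(G4)] For any two distinct candidates, fewer than $\ell/2$ naming districts are weak for both.
\item[(G5)] At most $5L$ naming districts and at most $s'/2$ anchor districts are weak for $d$.
\end{description}
For (G1), a given margin is truncated with probability at most $2e^{-L^2/2}$. Without truncation, $y_i(c)$ is within $L/m$ of the average margin of $c$. So we may apply~\eqref{eq:hoeff} with $F=C\setminus\{c\}$ and $t=\varepsilon/2$, and take a union bound.

For (G2), $|A|$ is binomial with mean $mp^{s'}=\Theta(m^{1/4})$, and the expected number of sharp candidates in $A$ is at most $p^{s'}$. The expected number of candidates with $|a(c)-\theta|\le2\varepsilon$ is at most
\[
m\bigl((p+2\varepsilon)^{s'}-(p-2\varepsilon)^{s'}\bigr)=O(m^{1/4}s'\varepsilon)=o(1).
\]

For (G3), the set $A$ is independent of the votes in the naming districts. When $|A|\ge m^{0.24}$, the bound in~\eqref{eq:hoeff} with $F=A$ and $t=\delta$ is at most $2\exp(-m^{0.04}/2)$. A union bound, together with (G1) and (G2), gives the claim.

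For (G4), put $\ell'=\lceil\ell/2\rceil\ge L/20$. A given pair violates the condition with probability at most
\[
\tbinom s{\ell'}(16/b^2)^{\ell'}\le\bigl(16es/(b^2\ell')\bigr)^{\ell'}\le(10^3/b)^{L/20}\le m^{-3}.
\]
Finally, (G5) follows from Chebyshev's inequality, since the two counts are binomial with means at most $4s/b$ and $4s'/b$.

Hence (G0)--(G5) hold together with probability at least $1/200$. From now on we fix utilities for which they hold.

\smallskip\noindent\textbf{Step 3: the partition and the names.}
Take the two sharp candidates from (G0) as the leaders and $A$ as the set of anchors. Let the remaining candidates other than $d$ be ordinary. By (G2) and (G5), neither the leaders nor $d$ belong to $A$. Give each leader $c$ the name formed by the $\ell$ naming districts with $g_i(c)\le\theta-3\delta$, and name the ordinary candidates as (C2) prescribes.

By (G1), a candidate $c\ne d$ is surely low wherever $g_i(c)\le\theta-2\varepsilon$, and surely high wherever $g_i(c)>\theta+2\varepsilon$. So (C1) follows from (G0) and (G2).

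An ordinary candidate $c$ is plain, so by (G3) at least $\ell$ naming districts satisfy $\frac m{|A|}y_i(c,A)\le\theta-2\delta$. In particular, all districts of $T_c$ do. By (G3) again, $g_i(c)\le\theta-\delta$ for all $i\in T_c$. The same is true of the leaders, so (C2) holds. Each leader $c$ has $h(c)>\theta+3\delta-\varepsilon>\theta+2s\eta$, so (S1) holds.

All districts of $T_c$ are weak for $c$. By (G4), the $r$ names $T_c$ are therefore pairwise distinct. Call a name \emph{close} if fewer than $j$ of its districts are not weak for $d$. Since $\ell-j\ge\ell/2$, (G4) also shows that no $T_c$ is close. By (G5), the number of close names is at most
\[
(5eL/\ell)^\ell\,(es/j)^j=m^{\ln(50e)/10+\ln(1000eb)/1000+o(1)}\le m^{2/3}.
\]
By (G1), a district that is not weak for $d$ is safe for $d$. So at least $s'/2\ge j$ anchor districts are safe, and (S2) holds provided that no close name has its vector in $H$.

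\smallskip\noindent\textbf{Step 4: the circuit.}
So far we have not used $\phi$. The $r$ vectors $\phi_r(T_c)$ and the vectors of the close names are independent and uniform in $\F_q^r$. List the former in any fixed order. The first $r-1$ of them are linearly independent with probability at least $1-\sum_{i\ge2}q^{-i}\ge1/2$. Given this, the last one is a combination of them with all coefficients nonzero with probability
\[
(q-1)^{r-1}/q^r\ge1/(eq),
\]
because $r\le q$. In that case (C4) holds and $H$ is a hyperplane. The vector of each close name then lies in $H$ with probability $1/q$. So (C4) and (S2) both hold with probability at least
\[
\frac1{2eq}\Bigl(1-\frac{m^{2/3}}q\Bigr)\ge\frac1{12m}.
\]
Multiplying by $1/200$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:unique}, the $m$ events of Lemma~\ref{lem:prob} are disjoint. Hence there is a fixed $\phi$ for which some candidate has a strong certificate with probability at least $1/2400$. By Lemma~\ref{lem:cost}, the cost is then at least
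\[
\frac{jm\sqrt k}{4b}\ge\frac{Lm}{4000b}\sqrt{\frac n{6bL}}=c_0\,m\sqrt{n\ln m},
\]
where $c_0=1/(4000b\sqrt{6b})$. Lemma~\ref{lem:axioms} gives the remaining properties of $\R_\phi$.
\end{proof}

The bound survives if we also insist on electing Condorcet winners.

\begin{corollary}
The rule in Theorem~\ref{thm:lower} can be chosen Condorcet-consistent, after increasing $K$ and $m_0$ and replacing $1/2400$ by $1/2500$.
\end{corollary}
\begin{proof}
Elect the Condorcet winner if there is one, and use $\R_\phi$ otherwise. This rule is resolute, neutral and Pareto-efficient. It is monotone because shifting a candidate forward cannot turn anyone else into a Condorcet winner.

We claim that, with probability $1-o(1)$, every candidate loses a majority comparison to at least two rivals. In such an election no backward shifts of a single candidate can create a Condorcet winner, so the cost is the same as under $\R_\phi$.

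A uniform variable $U$ on $[-1,1]$ satisfies $\Ex[e^{tU}]\le e^{t^2/6}$ and $\Ex[1-U^2]=2/3$. So for each $c$, except with probability $O(m^{-1.05})$, we have
\[
\sum_vu_{v,c}\le\sqrt{0.7nL}\qquad\text{and}\qquad\sum_v(1-u_{v,c}^2)\ge0.6n.
\]
Given $u_c$, the majority margins of $c$ over the rivals are independent, and these two sums are the mean and the variance of each margin. For large $K$, (F4) with $t=\sqrt{7L/6}$ shows that each margin is negative with probability at least $m^{-7/8}$. The probability that fewer than two are negative is $o(1/m)$, and a union bound over $c$ proves the claim.
\end{proof}

\begin{corollary}\label{cor:main}
There is an absolute constant $K$ such that, for all $m\ge2$ and $n\ge K\ln m$, the maximum of $\res(\R)$ over neutral monotone rules is $\Theta(m\sqrt{n\log m})$, and the maximum of $\Ex[\aff_\R(E)]$ is $\Theta(\sqrt{n\log m})$. The implied constants are absolute.
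\end{corollary}
\begin{proof}
The upper bounds are given by Theorem~\ref{thm:upper}. The lower bound on resistance follows from Theorem~\ref{thm:lower} for $m\ge m_0$. For the finitely many smaller values of $m$ it follows from Theorem~\ref{thm:scoring}, once $K$ is large enough. The second lower bound follows from $\aff_\R(E)\ge\cost_\R(E)/m$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined how much protection against negative campaigns a neutral monotone rule can give to the winner of a random election. Table~\ref{tab:results} collects the results. The optimum lies a factor of $\Theta(\log m)$ above the resistance of the Borda rule. The circuit rule attains it by basing its decision mostly on the order of the losers, which a briber who shifts only the winner cannot change.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Class of rules & Range & Largest resistance\\
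\midrule
scoring rules & $n\to\infty$ for each $m$ & $\Theta(m\sqrt{n/\log m})$\\
neutral and monotone & $n\ge K\ln m$ & $\Theta(m\sqrt{n\log m})$\\
monotone, equal winning chances & $m=8$, $n$ odd & $\infty$\\
\bottomrule
\end{tabular}
\caption{The largest expected cost of \dsb{} under unit prices and uniformly random votes.}\label{tab:results}
\end{table}

Three questions remain. First, the circuit rule relies on districts. For rules that are anonymous as well as neutral and monotone, our results place the optimum in large electorates between the first two rows of the table, and we do not know where it lies. Second, we have shown that the circuit rule imposes its high cost in a constant fraction of elections. Can a neutral monotone rule do so in almost all of them? Third, the map $\phi$ is chosen at random and our constants are very large. It would be good to have an explicit neutral monotone rule that is more resistant than Borda for a moderate number of candidates.

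\begin{thebibliography}{99}

\bibitem{AFPT} N.~Alon, F.~Fischer, A.~D. Procaccia, and M.~Tennenholtz. Sum of us: Strategyproof selection from the selectors. In \emph{Proceedings of TARK}, 2011.

\bibitem{Ball} K.~Ball. Cube slicing in $\mathbb{R}^n$. \emph{Proceedings of the American Mathematical Society}, 97:465--473, 1986.

\bibitem{BBFN} N.~Boehmer, R.~Bredereck, P.~Faliszewski, and R.~Niedermeier. On the robustness of winners: Counting briberies in elections. arXiv:2010.09678, 2020.

\bibitem{Cra} H.~Cram\'er. \emph{Mathematical Methods of Statistics}. Princeton University Press, 1946.

\bibitem{EFS} E.~Elkind, P.~Faliszewski, and A.~Slinko. Swap bribery. In \emph{Proceedings of SAGT}, 2009.

\bibitem{EIL} D.~Ellis, M.-R. Ivan, and I.~Leader. Tur\'an densities for daisies and hypercubes. arXiv:2401.16289, 2024.

\bibitem{EMM} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In \emph{Proceedings of SODA}, 2020. arXiv:1907.05401.

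\bibitem{FMS} P.~Faliszewski, P.~Manurangsi, and K.~Sornat. Approximation and hardness of shift-bribery. \emph{Artificial Intelligence}, 298, 2021.

\bibitem{Hei} S.~Heilman. Noise stability of ranked choice voting. arXiv:2209.11183, 2022.

\bibitem{HM} R.~Holzman and H.~Moulin. Impartial nominations for a prize. \emph{Econometrica}, 81:173--196, 2013.

\bibitem{KF} A.~Kaczmarczyk and P.~Faliszewski. Algorithms for destructive shift bribery. arXiv:1810.01763, 2018. Early version in \emph{Proceedings of AAMAS}, 2016.

\bibitem{MNRS} C.~Maushagen, M.~Neveling, J.~Rothe, and A.-K. Selker. Complexity of shift bribery in iterative elections. In \emph{Proceedings of AAMAS}, 2018.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{MPR} E.~Mossel, A.~D. Procaccia, and M.~Z. R\'acz. A smooth transition from powerlessness to absolute power. \emph{Journal of Artificial Intelligence Research}, 48:923--951, 2013.

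\bibitem{PW} G.~Pritchard and M.~C. Wilson. Asymptotics of the minimum manipulating coalition size for positional voting rules under IC behaviour. arXiv:math/0702752, 2007.

\bibitem{SYE} D.~Shiryaev, L.~Yu, and E.~Elkind. On elections with robust winners. In \emph{Proceedings of AAMAS}, 2013.

\bibitem{Sto} W.~F. Stout. \emph{Almost Sure Convergence}. Academic Press, 1974.

\bibitem{Xia} L.~Xia. The impact of a coalition: Assessing the likelihood of voter influence in large elections. arXiv:2202.06411, 2022.

\end{thebibliography}

\end{document}
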